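# Overparametrized Two-Layer Networks Learn Features by Spectral Soft Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient flow for a two-layer network with $m$ neurons and output weights $\pm1/\sqrt m$, trained on $n$ samples from a Gaussian multi-index model in dimension $d$. The network is overparametrized, so it can memorize the data, and each neuron moves by a vanishing amount. We prove that it nevertheless has a sharp feature learning transition at
$$n_c=\frac{\mathrm{Var}(\sigma'(G))}{2\,|\mathbb E\sigma''(G)|\,\|\Lambda\|}\;d\sqrt m\,\log\frac d{\sqrt m}.$$
Here $\sigma$ is the activation, $G\sim\mathsf N(0,1)$, and $\Lambda$ is the second Hermite coefficient of the target. The result holds for widths $d^{c}\le m\le d^{2-c}$. Below $n_c$ the network fits the data to any fixed accuracy and predicts like an affine function. Above $n_c$ its test error drops abruptly at an explicit time.

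For $m\ge d$ we determine the trained predictor for every multi-index target with $\Lambda\ne0$. It is the affine part of the target plus the quadratic form obtained by soft thresholding the eigenvalues of $\Lambda$. These statements follow from a closed matrix differential equation, which we show describes training on logarithmic time scales. No assumption is made on the trajectory.

## 1 Introduction

A network with more parameters than samples can lower its training error in two ways. It can find structure in the data, or it can store the labels one by one. Its test error depends on which process is faster.

Multi-index models make this comparison precise. We observe $n$ i.i.d. pairs $(x_i,y_i)$ with $x_i\sim\mathsf N(0,I_d)$. The response depends on $x_i$ only through $z_i=\Theta_*^{\mathsf T}x_i\in\mathbb R^k$, where $\Theta_*$ has orthonormal columns and $k$ is fixed. We train the first layer of
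$$f_\Theta(x)=\frac\gamma m\sum_{j=1}^m a_j\,\sigma(\theta_j^{\mathsf T}x),\qquad a_j\in\{\pm1\}.\tag{1}$$
The output scale $\gamma=\sqrt m$ is the standard (neural tangent) scaling, and $\gamma=1$ is the mean-field scaling.

Montanari and Wang [MW26] ask for the sharp sample size at which networks of this form learn features, and for its dependence on width, activation and initialization. They take $n\propto d$ at fixed $m$ and compute when the Hessian, after $O(1)$ gradient steps, has a negative outlier aligned with the latent space. They conjecture that this spectral transition is the learning transition.

In an overparametrized network such an outlier is transient. Its size is proportional to the residuals, which memorization drives to zero. This raises two questions.

**Q1.** What is the sharp threshold for feature learning when the network can memorize the data?

**Q2.** Which function does the network learn above that threshold?

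We answer both for polynomially large $\gamma$, which includes the standard scaling.

### 1.1 Main results: An informal overview

For a symmetric $k\times k$ matrix $B$, let $q_B(z)=\frac12\langle B,zz^{\mathsf T}-I\rangle$. Expand the response as
$$y=\bar y+\beta^{\mathsf T}z+q_\Lambda(z)+y_{>2},\qquad \bar y=\mathbb Ey,\quad\beta=\mathbb E[yz],\quad\Lambda=\mathbb E[y(zz^{\mathsf T}-I)].$$
The remainder $y_{>2}$ includes the label noise. Put
$$\mu_1=\mathbb E\sigma'(G),\qquad\mu=\mathbb E\sigma''(G),\qquad v=\mathrm{Var}(\sigma'(G)),\qquad T=\frac n{v\gamma d}.$$

The mechanism is as follows. The affine part of $y$ is fitted almost at once. The rest is memorized, and the residual decays like $e^{-t/T}$. Meanwhile the components of the neurons along an eigenvector of $\Lambda$ with eigenvalue $\lambda$ grow at rate $|\mu\lambda|e^{-t/T}$. These components start at size $d^{-1/2}$ and affect the output when they reach size $\gamma^{-1/2}$. They get there exactly when $|\lambda|$ exceeds
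$$\tau_d=\frac{v\,\gamma\,d\log(d/\gamma)}{2|\mu|\,n}.\tag{2}$$
By then an amount $\tau_d$ of this eigenvalue has been memorized, and only the rest is learned.

Write $\mathrm{ST}_\tau(\lambda)=\mathrm{sign}(\lambda)(|\lambda|-\tau)_+$. We prove three results.

- **Effective dynamics (Theorem 1).** The predictor, the training risk, the weights and the Hessian blocks are described by one $k\times k$ differential equation.
- **Soft thresholding (Theorem 2).** For $m\ge d$ in the standard scaling, the trained network is $\bar y+\beta^{\mathsf T}z+q_{\mathrm{ST}_\tau(\Lambda)}(z)$. Each nonzero eigenvalue of $\Lambda$ has its own phase transition.
- **The threshold (Theorem 3).** At every width in our range, the first transition is at $\tau=\|\Lambda\|$.

### 1.2 Related literature

**Thresholds in multi-index models.** Sharp thresholds are known for spectral methods [MM19, KMP26], and [CSX26] studies randomly initialized message passing. For networks, layer-wise training gives upper bounds on the sample size [DLS22, ZWFL25]. For one truncated quadratic neuron, [KJW+26] proves recovery from $O(d)$ samples in $O(\log d)$ steps. The threshold in [MW26] is sharp for the Hessian at bounded times. We know of no earlier proof of a sharp feature learning threshold for the training dynamics of an overparametrized network with a general activation.

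**Lazy training and its limits.** In the standard scaling, a sufficiently wide network follows its linearization [JGH18, COB19]. The guarantees in [OS20, BMR21] require $md\gtrsim n^2$. For $d\ll n\ll d^2$ the linearization learns only the affine part of the target [GMMM21, MZ22]. Bai and Lee [BL20] observed that displacements of order $m^{-1/4}$ activate the second-order Taylor term. They and [NBL22] reach that regime by randomizing or regularizing the training. We locate the sample size at which unregularized gradient flow enters it.

**Memorization and grokking.** The closest work in phenomenology is [KBGP24]. It shows experimentally, for a quadratic target and a large output scale, that lazy fitting can be followed by delayed feature learning at intermediate sample sizes. Montanari and Urbani [MU25] study overfitting in wide networks by non-rigorous dynamical mean field theory, with $d\to\infty$ first. That order of limits excludes the logarithmic times studied here. Hyperbolic sine dynamics and mode-by-mode learning are familiar from diagonal linear networks [WGL+20, Ber23].

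**Long times.** General results on dynamical mean field theory cover bounded or $o(\log d)$ horizons [CCM21, Ree25]. Han [Han25] treats longer horizons for single-index regression with $n\gg d$, where the model cannot interpolate.

### 1.3 Summary of notations

We write $\|\cdot\|$ for Euclidean and operator norms, and $\odot$ for the entrywise product. For $r\in\mathbb R^n$ and a family $\Delta=(\Delta_j)_{j\le m}$, let $\|r\|_n^2=\frac1n\sum_ir_i^2$ and $\|\Delta\|_m^2=\frac1m\sum_j\|\Delta_j\|^2$, with the matching inner products. Scalar functions act on symmetric matrices through their eigenvalues. The constants $c,C$ do not depend on $d$.

An event is *overwhelming* if its complement has probability $O(d^{-K})$ for every $K$. We write $F\prec s$ if $\{\|F\|\le d^{\eta}s\}$ is overwhelming for every $\eta>0$.

## 2 Results

### 2.1 Problem setup and assumptions

Define the training and test risks
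$$\mathsf{Risk}(\Theta)=\frac1n\sum_i\ell(y_i-f_\Theta(x_i)),\qquad\mathsf{Risk}_{\sf test}(\Theta)=\frac12\mathbb E(y-f_\Theta(x))^2 .$$
We run the gradient flow $\dot\Theta=-(m/\gamma)\nabla\mathsf{Risk}(\Theta)$. The prefactor only fixes the unit of time.

**Assumption 1.**

(a) The law of $(z,y)$ is fixed, and $(z,y)$ is independent of $x^\perp=x-\Theta_*z$. All moments of $y$ are finite, and $\Lambda\ne0$.

(b) The activation is $C^3$, with $\sigma',\sigma'',\sigma'''$ bounded, $\mu_1\ne0$ and $\mu>0$.

(c) The neurons form $m/2$ pairs. The members of a pair have opposite signs $a_j$ and the same initial weight. The $m/2$ initial weights are i.i.d. $\mathsf N(0,I_d/d)$.

(d) The loss is $C^2$, with $0\le\ell''\le1$, $|\ell'|\le2L$, and $\ell(s)=s^2/2$ for $|s|\le L$. Here $\gamma\le L\le C\gamma$.

The sign of $\mu$ is a convention, since $\sigma$ can be replaced by $-\sigma$. Condition (b) holds for GeLU, softplus and SiLU. The pairing in (c) is the usual way to make $f_{\Theta(0)}=0$ [COB19].

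Condition (d) describes the square loss with its derivative capped at a diverging level. If $\sigma$ is bounded, the cap $L=(1+\|\sigma\|_\infty)\gamma$ is never reached, with high probability. The results then hold for the square loss itself.

**Assumption 2.** For some $c_0>0$,
$$d^{c_0}\le\gamma\le d^{1-c_0},\qquad\gamma d^{c_0}\le m\le d^{1/c_0},\qquad\tau_d\to\tau\in(0,\infty).$$

Thus $T=\log(d/\gamma)/(2\mu\tau_d)\asymp\log d$, and $d\ll n\ll\min(md,d^2)$.

### 2.2 Preliminaries: The effective equation

Let $\omega=\sqrt{\gamma/d}$. Define symmetric $k\times k$ matrices $\Psi,A,B$ by $\Psi(0)=0$ and
$$A=\dot\Psi=\Lambda-\frac\Psi T-B,\qquad B=\mu\omega^2\sinh(2\mu\Psi).\tag{3}$$
This splits $\Lambda$ into a residual part $A$, a memorized part $\Psi/T$ and a learned part $B$.

Order the eigenvalues of $\Lambda$ so that $|\lambda_1|\ge\dots\ge|\lambda_k|$. The solution of (3) is diagonal in the eigenbasis of $\Lambda$. Write $\psi_l$ and $B_l$ for the diagonal entries of $\Psi$ and $B$. Let $s_l=-\log(1-\tau/|\lambda_l|)$ if $|\lambda_l|>\tau$, and $s_l=\infty$ otherwise.

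**Lemma 2.1.** The functions $\dot\psi_l$ and $B_l$ have the sign of $\lambda_l$. Moreover $|\dot\psi_l|$ is nonincreasing, $|\dot\psi_l|\le|\lambda_l|e^{-t/T}$, and $|B_l|\le|\lambda_l|$. As $d\to\infty$, locally uniformly in $s$,
$$|\psi_l(sT)|/T\to\min\{\tau,\,|\lambda_l|(1-e^{-s})\}.$$
The pair $(\dot\psi_l,B_l)(sT)$ converges to $(\lambda_le^{-s},0)$ for $0<s<s_l$, and to $(0,\mathrm{ST}_\tau(\lambda_l))$ for $s>s_l$.

### 2.3 Result I: The effective equation describes training

Let $r_i(t)=\ell'(y_i-f_{\Theta(t)}(x_i))$ and $\bar\theta=\frac1m\sum_j\theta_j$. Define
$$H(r,\theta)=\frac1n\sum_ir_i\,\sigma''(\theta^{\mathsf T}x_i)\,x_ix_i^{\mathsf T}.$$
The matrices $-a_jH(r,\theta_j)$ are the Hessian blocks studied in [MW26].

**Theorem 1.** Let Assumptions 1 and 2 hold. Fix $S$, and let $t_1\in[1,ST]$ be deterministic. Suppose that one of the following holds:

- **(W)** $\gamma\ge\sqrt d$ and $m\ge d$.
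- **(N)** $\omega\exp\big(\mu\int_0^{t_1}\|A(t)\|\,dt\big)\le S$.

Then $\sup_{t\le t_1}\max_j\|\theta_j(t)-\theta_j(0)\|\prec\gamma^{-1/2}$. Moreover, the following quantities converge to zero in probability, uniformly over $t\in[1,t_1]$:

(a) $\big\|f_{\Theta(t)}-\bar y-\beta^{\mathsf T}z-q_{B(t)}\big\|_{L^2}$;

(b) $\mathsf{Risk}(\Theta(t))-\frac12e^{-2t/T}\,\mathbb Ey_{>2}^2-\frac14\|A(t)\|_F^2$;

(c) $\big\|\frac{\gamma\mu}m\sum_j(\theta_j-\bar\theta)(\theta_j-\bar\theta)^{\mathsf T}-\Theta_*|B(t)|\Theta_*^{\mathsf T}\big\|$;

(d) $\max_j\big\|H(r(t),\theta_j(t))-\mu\,\Theta_*A(t)\Theta_*^{\mathsf T}\big\|$.

Condition (N) concerns only the deterministic equation (3). We verify it wherever it is needed below.

### 2.4 Main results: Soft thresholding and phase transitions

**Theorem 2.** Let Assumptions 1 and 2 hold. Suppose that (W) holds, or that all nonzero eigenvalues of $\Lambda$ have the same modulus. Fix $s>0$ outside $\{s_1,\dots,s_k\}$. Let $\Lambda_s$ have the eigenvectors of $\Lambda$ and the eigenvalues $\mathrm{ST}_\tau(\lambda_l)\mathbf 1\{s>s_l\}$. Then, in probability,
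$$\big\|f_{\Theta(sT)}-\bar y-\beta^{\mathsf T}z-q_{\Lambda_s}\big\|_{L^2}\to0,\qquad\mathsf{Risk}(\Theta(sT))\to e^{-2s}\Big(\frac12\mathbb Ey_{>2}^2+\frac14\sum_{l:\,s_l>s}\lambda_l^2\Big).$$
In particular, let $s\to\infty$ after $d\to\infty$. The training risk tends to zero, the predictor tends to $\bar y+\beta^{\mathsf T}z+q_{\mathrm{ST}_\tau(\Lambda)}$, and
$$\mathsf{Risk}_{\sf test}\to\frac12\mathbb Ey_{>2}^2+\frac14\sum_{l=1}^k\min(|\lambda_l|,\tau)^2.$$

The second alternative includes every single-index target. The next theorem has neither restriction. Let
$$n_c=\frac{v\,\gamma\,d\log(d/\gamma)}{2\mu\|\Lambda\|},\qquad\mathsf R_{\sf aff}=\frac12\mathbb E(y-\bar y-\beta^{\mathsf T}z)^2.$$

**Theorem 3.** Let Assumptions 1 and 2 hold, so that $n/n_c\to\|\Lambda\|/\tau$.

(a) If $\lim n/n_c<1$, then for every fixed $S$, in probability and uniformly over $t\in[1,ST]$,
$$\|f_{\Theta(t)}-\bar y-\beta^{\mathsf T}z\|_{L^2}\to0,\qquad\mathsf{Risk}(\Theta(t))-e^{-2t/T}\mathsf R_{\sf aff}\to0.$$

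(b) If $\lim n/n_c>1$, the same holds for every $S<s_1$. For every $\eta>0$ there is a deterministic time $t_1=(s_1+o(1))T$ such that, with probability tending to one,
$$\mathsf{Risk}_{\sf test}(\Theta(t_1))\le\mathsf R_{\sf aff}-\tfrac14(\|\Lambda\|^2-\tau^2)+\eta.$$

## 3 Consequences and discussion of main results

### 3.1 The width at which lazy training ends

Take $\gamma=\sqrt m$ and $d^{1+c}\le n\le d^{2-c}$. Solving $n=n_c$ for the width gives
$$m_c=(1+o(1))\left(\frac{2\mu\|\Lambda\|\,n}{v\,d\log(d^2/n)}\right)^2.$$
At width $\kappa m_c$ with $\kappa>1$, the network predicts like its linearization. With $\kappa<1$ it does strictly better. The critical width is smaller than the sufficient width $n^2/d$ of [OS20, BMR21] by a factor of order $d\log^2d$. On both sides of the transition, every neuron moves by at most $m^{-1/4+o(1)}$.

### 3.2 Hessian outliers

By Theorem 1(d), at a time $sT$ with $s<s_1$, half of the Hessian blocks have the outlier $-\mu\|\Lambda\|e^{-s}+o(1)$. Its eigenvector lies asymptotically in the latent space. This holds on both sides of $n_c$.

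In this regime the presence of an informative negative outlier therefore does not decide whether the predictor improves. The predictor improves when the time integral of the outlier's modulus exceeds $\frac12\log(d/\gamma)$.

### 3.3 Grokking

Above the threshold, the test risk stays at $\mathsf R_{\sf aff}$ until time $(s_1+o(1))T$. By then the training risk has fallen to $(1-n_c/n)^2\,\mathsf R_{\sf aff}$. As $n\downarrow n_c$, generalization is thus delayed until the training risk is arbitrarily small.

The weights carry information before the predictor does. Under (W), equation (D.10) shows that their top principal component at time $sT$ lies asymptotically in the latent space. This holds for every $s>0$, even when $n<n_c$. Our thresholds concern the function that the network computes.

### 3.4 Implicit regularization

The matrix $\mathrm{ST}_\tau(\Lambda)$ minimizes
$$\tfrac12\mathbb E(y-\bar y-\beta^{\mathsf T}z-q_B)^2+\tfrac\tau2\|B\|_{\rm nuc}.$$
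Memorization therefore acts as a nuclear norm penalty, whose strength is given by (2).

## 4 Examples

For GeLU, Gaussian integration gives
$$\mu_1=\frac12,\qquad\mu=\frac3{4\sqrt\pi},\qquad v=\frac1{12}+\frac2{3\sqrt3\,\pi}.$$
Take $\gamma=\sqrt m$, and write $N=d\sqrt m\log(d/\sqrt m)$.

**Phase retrieval.** For $y=z^2$ we have $\Lambda=2$ and $n_c\approx0.1216\,N$. The trained predictor is $1+(1-n_c/n)_+(z^2-1)$, and its test risk is $\min(1,n_c/n)^2$.

**A staircase.** For $y=z_1+z_1z_2$ the eigenvalues are $\pm1$, and $n_c\approx0.2432\,N$. The trained predictor is $z_1+(1-n_c/n)_+z_1z_2$. The threshold is the same as for $y=z_1z_2$, so the linear term does not help in this scaling.

**Two transitions.** For $y=z_1^2+\frac12z_2^2$ and $m\ge d$, the two features enter the predictor at $n\approx0.1216\,N$ and $n\approx0.2432\,N$.

## 5 Outline of the proofs

There are two difficulties. First, the unstable coordinates start at size $d^{-1/2}$, which is no larger than the error of the lazy approximation. Second, a direct Gronwall bound multiplies the amplification factors of successive modes. We handle both by a self-improving bound on the derivative of the trajectory with respect to its initial condition.

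**Step 1: Reduction to the latent coordinates.** A bound on this derivative and Gaussian concentration show that every neuron stays near its starting point. Dissipation then keeps the residual close to a finite-dimensional space of functions of $(z,y)$.

**Step 2: Concentration across neurons.** The error in the equation for the latent coordinates need not be small compared with $d^{-1/2}$. However, it depends weakly on the initialization, so it is almost the same for all neurons of one sign. Only the differences between neurons are amplified.

**Step 3: Stability of the effective equation.** The linearization around (3) reduces to scalar Volterra equations with kernels of product form. We solve them in norms adapted to each mode. This proves closeness to (3) and returns a sharper derivative bound, which closes the argument.

## 6 Discussion and conclusions

We have determined when an overparametrized network starts to use the latent features and, for $m\ge d$, exactly which function it learns. Several questions remain open.

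(i) We send $t/\log d\to\infty$ after $d\to\infty$. This covers training to any fixed accuracy, but not $t\to\infty$ at fixed $d$.

(ii) For $\gamma\ll\sqrt d$ and general $\Lambda$ we obtain only the first transition. Heuristically, a learned mode then seeds the others at size $1/\gamma\gg d^{-1/2}$, which may lower the later thresholds.

(iii) The proof needs polynomially large $\gamma$. It does not address the conjecture of [MW26] at $\gamma=1$ and fixed width.

(iv) We do not treat ReLU, activations with $\mu_1=0$, a trained second layer, or discrete time.

## References

- [Ber23] R. Berthier. Incremental learning in diagonal linear networks. *JMLR*, 2023.
- [BL20] Y. Bai, J. D. Lee. Beyond linearization: on quadratic and higher-order approximation of wide neural networks. *ICLR*, 2020.
- [BMR21] P. Bartlett, A. Montanari, A. Rakhlin. Deep learning: a statistical viewpoint. *Acta Numerica*, 2021.
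- [CCM21] M. Celentano, C. Cheng, A. Montanari. The high-dimensional asymptotics of first order methods with random data. Preprint, 2021.
- [COB19] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- [CSX26] Y. Chen, Y. Shen, X. Xu. Approximate message passing with random initialization for phase retrieval. arXiv:2608.01654.
- [DLS22] A. Damian, J. D. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. *COLT*, 2022.
- [GMMM21] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
- [Han25] Q. Han. Long-time dynamics and universality of nonconvex gradient descent. arXiv:2509.11426.
- [JGH18] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- [KBGP24] T. Kumar, B. Bordelon, S. Gershman, C. Pehlevan. Grokking as the transition from lazy to rich training dynamics. *ICLR*, 2024.
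- [KJW+26] F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi, M. Mondelli. Full-batch gradient descent outperforms one-pass SGD. arXiv:2602.02431.
- [KMP26] F. Krzakala, P. Mergny, V. Piccolo. Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183.
- [MM19] M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. *Found. Comput. Math.*, 2019.
- [MU25] A. Montanari, P. Urbani. Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269.
- [MW26] A. Montanari, Z. Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434.
- [MZ22] A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. *Ann. Statist.*, 2022.
- [NBL22] E. Nichani, Y. Bai, J. D. Lee. Identifying good directions to escape the NTK regime and efficiently learn low-degree plus sparse polynomials. arXiv:2206.03688.
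- [OS20] S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization. *IEEE J. Sel. Areas Inf. Theory*, 2020.
- [Pis86] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- [Ree25] G. Reeves. Dimension-free bounds for generalized first-order methods via Gaussian coupling. arXiv:2508.10782.
- [Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- [WGL+20] B. Woodworth et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.
- [ZWFL25] B. Zhang, Z. Wang, H. Fu, J. D. Lee. Neural networks learn generic multi-index models near information-theoretic limit. Preprint, 2025.

## Appendix A. Technical tools

Let $X$ have rows $x_i$, and let $\delta=n/d=v\gamma T$. Set
$$\epsilon^2=\max(1/\gamma,\ \gamma/m,\ \gamma/d)\le d^{-c_0}.$$
Note that $1/\gamma$, $m^{-1/2}$ and $d^{-1/2}$ are all at most $\epsilon\gamma^{-1/2}$.

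Identify $u\in\mathbb R^k$ with $\Theta_*u$. Write $\theta_j=w_j+u_j$, with $u_j$ in the latent space and $w_j$ orthogonal to it. Put $U=(u_j)$, $w_j^0=w_j(0)$, $W^0=(w_j^0)$ and $G_{ij}=x_i^{\mathsf T}w_j^0$. For a family $\Delta$, define $a\Delta=(a_j\Delta_j)$ and $b(\Delta)=\frac1m\sum_ja_j\Theta_*^{\mathsf T}\Delta_j$. Define also
$$(J_\Theta\Delta)_i=\frac1m\sum_ja_j\sigma'(\theta_j^{\mathsf T}x_i)\,x_i^{\mathsf T}\Delta_j,\qquad(J_\Theta^*r)_j=\frac{a_j}n\sum_ir_i\sigma'(\theta_j^{\mathsf T}x_i)\,x_i.$$
These operators are adjoint, and the flow is $\dot\Theta=J_\Theta^*r$.

We often use a consequence of the Marcinkiewicz–Zygmund inequality. Let $\rho_i$ be i.i.d., centered, with all moments finite, and independent of the vectors $c_i$. Then
$$\textstyle\sum_i\rho_ic_i\prec\big(\sum_i\|c_i\|^2\big)^{1/2}.\tag{A.1}$$

**Lemma A.1.** There is an overwhelming event $\mathcal D$, depending only on the data, with the following properties. On $\mathcal D$, the quantities $\|X\|/\sqrt n$, $\|y\|_n$ and $\frac1n\sum_i\|z_i\|^4$ are at most $C$. Every unit vector $p$ admits a decomposition
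$$Xp=g+g',\qquad\tfrac1n\textstyle\sum_ig_i^4\le C,\qquad\|g'\|_n\le C\delta^{-1/2}.\tag{A.2}$$
For all values of the arguments,
$$\|H(r,\theta)\|\le C\big(\|r\|_n+\|r\|_\infty/\delta\big),\qquad\|H(r,\theta)p\|\le C\|r\|_n\|Xp\|_\infty,\tag{A.3}$$
$$\|f_\Theta-f_{\Theta-R}-\gamma J_\Theta R\|_n\le C\gamma\big(\|R\|_m^2+\delta^{-1/2}\|R\|_m\big).\tag{A.4}$$

Furthermore, let $\rho(z,y)$ be a fixed function with all moments finite, let $\phi$ be bounded and Lipschitz, and let $\bar x=(1,x)$. Then
$$\sup_{\|\theta\|\le2}\Big\|\frac1n\sum_i\rho_i\phi(\theta^{\mathsf T}x_i)\bar x_i\bar x_i^{\mathsf T}-\mathbb E\big[\rho\,\phi(\theta^{\mathsf T}x)\bar x\bar x^{\mathsf T}\big]\Big\|\prec\gamma^{-1/2}.\tag{A.5}$$

*Proof.* The first three bounds are standard. The convex set $K=\{g:\frac1n\sum g_i^4\le16\}$ has Gaussian measure at least $1/2$. By Gaussian isoperimetry, $\mathbb P(\mathrm{dist}(Xp,K)>4\sqrt d)\le e^{-8d}$ for each unit $p$. Take a union bound over a $1/2$-net of the sphere with at most $5^d$ points. Twice the convex hull of this net contains the unit ball, which gives (A.2).

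The first bound in (A.3) follows by inserting (A.2) in $\frac1n\sum|r_i|(x_i^{\mathsf T}p)^2$. The second follows from $\|X\|\le C\sqrt n$. For (A.4), the Taylor remainder of $\sigma$ at increment $s$ is at most $C\min(s^2,|s|)$. For $s=g+g'$ this is at most $C(g^2+|g'|)$. Apply (A.2) to each $R_j$.

For (A.5), truncate $\rho$ at $d^\eta$. This changes no sample with overwhelming probability, and it changes the mean negligibly. For fixed $\theta$ and a fixed unit test vector, the summands have subexponential norm $O(d^\eta)$. Apply Bernstein's inequality on a $d^{-C}$-net with $e^{O(d\log d)}$ points. The resulting deviation is $O(d^\eta\sqrt{\log d/\delta})$. ∎

Let $\mathbb E_0$ denote expectation over the initialization, given the data.

**Lemma A.2.** Let $F$ be a real function of the data and the initial weights, locally Lipschitz in the latter. Suppose that its gradient in the initial weights is at most $d^C(1+\|\Theta(0)\|_F)$ on $\mathcal D$. If $\nabla F\prec s$ for a deterministic $s\ge d^{-C}$, then $F-\mathbb E_0F\prec s/\sqrt d$.

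*Proof.* The Maurey–Pisier inequality [Pis86], for Gaussian coordinates of variance $1/d$, states that
$$\mathbb E_0|F-\mathbb E_0F|^p\le C_p\,d^{-p/2}\,\mathbb E_0\|\nabla F\|^p.$$
The hypotheses give $\mathbb E[\mathbf 1_{\mathcal D}\|\nabla F\|^p]=O((d^\eta s)^p)$ for all fixed $p$ and $\eta$. Apply Markov's inequality. ∎

We apply this lemma to quantities with polynomially bounded Lipschitz constants in $t$. A union bound over a grid makes the conclusion uniform in time.

**Lemma A.3.** Let $F$ be a $C^1$ map into $\mathbb R^N$, with $N\le d^C$, that is independent of the initialization. Put $F_j=F(w_j^0)$. Suppose that $\max_j\|F_j\|\prec s$, $\mathbb E_0\|\nabla F(w_1^0)\|^2\prec s^2$ and $\mathbb E_0F_1\prec s'$. Then
$$m^{-1/2}\,\big\|[F_1,\dots,F_m]\big\|\prec s'+s\,\epsilon\gamma^{-1/2}.$$

*Proof.* The Gaussian Poincaré inequality gives $\|\mathbb E_0F_1F_1^{\mathsf T}\|\prec s'^2+s^2/d$. The matrix Chernoff bound [Tro12] states that independent positive semidefinite $N\times N$ matrices $Q_j$ of norm at most $\kappa$ satisfy
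$$\textstyle\mathbb P(\|\sum Q_j\|\ge u)\le N2^{-u/\kappa}\qquad\text{for }u\ge6\|\sum\mathbb EQ_j\|.$$
Apply it to $Q_j=F_jF_j^{\mathsf T}\mathbf 1\{\|F_j\|\le d^\eta s\}$, with one index from each pair. ∎

## Appendix B. The network near initialization

**Conventions.** Fix a small $\nu\ge0$. We write $F=\mathcal O(s)$ if $F\prec d^{C\nu}s$, uniformly in all indices and times, where $C$ is absolute. We write $F=\mathcal O_2(s)$ if the same bound holds for the $L^2$ norm in time. The norm is $\|\cdot\|_n$ on $\mathbb R^n$ and $\|\cdot\|_m$ on families. Note that $T=\mathcal O(1)$.

Let $\mathcal V$ be the span of $y_{>2}$ and the functions $q_B$, with the $L^2$ norm. Each $\rho\in\mathcal V$ satisfies $\mathbb E\rho=0$ and $\mathbb E\rho z=0$. We identify $\rho$ with $(\rho(z_i,y_i))_{i\le n}$. With $\varphi=\sigma'-\mu_1$, define
$$A_\rho=\mathbb E[\rho zz^{\mathsf T}],\qquad\pi(\rho)=\frac1n\sum_i\rho_ix_i^\perp,\qquad\tilde\rho=\rho-X\pi(\rho),$$
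$$p_j(\rho)=\frac1n\sum_i\rho_i\varphi(G_{ij})x_i^\perp,\qquad\mathsf P\rho=(a_jp_j(\rho))_{j\le m}.$$
We have $A_{q_B}=B$ and $A_{y_{>2}}=0$. By (A.1),
$$\|\pi(\rho)\|+\|X\pi(\rho)\|_\infty+\|p_j(\rho)\|+\|Xp_j(\rho)\|_\infty\prec\gamma^{-1/2}\|\rho\|_{L^2}.\tag{B.1}$$
All probabilistic estimates in this appendix are linear in $\rho$, and $\mathcal V$ has fixed dimension. They therefore hold simultaneously for all $\rho\in\mathcal V$, including data-dependent choices.

We use three terms.

- $\Theta$ is *flat* if $\max_j\|\theta_j-w_j^0\|=\mathcal O(\gamma^{-1/2})$.
- $\Theta$ is *regular* if it is flat and $\Theta=W^0+\mathsf P\alpha+U+\mathcal O(\epsilon\gamma^{-1/2})$ for some $\alpha\in\mathcal V$ with $\alpha=\mathcal O(1)$.
- A *mask* is a vector $\chi\in[0,1]^n$ with at most $Cn/\gamma^2$ entries different from 1.

**Lemma B.1.** Let $\Theta$ be flat, let $\chi$ be a mask, and let $\rho\in\mathcal V$ be $\mathcal O(1)$. Then
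$$H(\rho,\theta_j)=\mu\Theta_*A_\rho\Theta_*^{\mathsf T}+\mathcal O(\gamma^{-1/2}),\tag{B.2}$$
$$J_\Theta^*\tilde\rho=\mathsf P\rho+\mu\,aA_\rho U+\mathcal O(1/\gamma),\tag{B.3}$$
$$\|b(\Delta)\|\le C\|\chi\odot J_\Theta\Delta\|_n+\mathcal O(\gamma^{-1/2})\|\Delta\|_m\quad\text{for all }\Delta.\tag{B.4}$$

*Proof.* The expectation in (A.5) is Lipschitz in $\theta$. Evaluate it at $w_j^0/\|w_j^0\|$, which is within $\mathcal O(\gamma^{-1/2})$ of $\theta_j$. Since $\mathbb E\rho=0$ and $\mathbb E\rho z=0$, this gives (B.2). In the same way, with $\mu_3=\mathbb E\sigma'''(G)$,
$$\frac1n\sum_i\sigma'(\theta_j^{\mathsf T}x_i)x_ix_i^{\mathsf T}=\mu_1I+\mu_3w_j^0w_j^{0\mathsf T}+\mathcal O(\gamma^{-1/2}).\tag{B.5}$$

We have $\frac1n\sum_i\rho_i\sigma'(G_{ij})x_i=\mu_1\pi(\rho)+p_j(\rho)+\mathcal O(n^{-1/2})$, by (A.1) applied to $\rho_iz_i$. Moving from $w_j^0$ to $\theta_j$ adds $\mu A_\rho u_j+\mathcal O(1/\gamma)$, by (B.2) along the segment. Replacing $\rho$ by $\tilde\rho$ subtracts $\mu_1\pi(\rho)+\mathcal O(1/\gamma)$, by (B.5) and $\langle w_j^0,\pi(\rho)\rangle=\mathcal O((\gamma d)^{-1/2})$. This proves (B.3).

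Finally, (B.5) gives $\frac1n\sum_iz_i(J_\Theta\Delta)_i=\mu_1b(\Delta)+\mathcal O(\gamma^{-1/2})\|\Delta\|_m$. Inserting $\chi_i$ in the sum costs $\mathcal O(1/\gamma)\|\Delta\|_m$. Since $\mu_1\ne0$, (B.4) follows. ∎

For latent families $U,V$, let $\mathcal B(U,V)=\frac{\gamma\mu}m\sum_ja_ju_jv_j^{\mathsf T}$.

**Lemma B.2.** Let $\Theta$ be regular, and set $\Sigma_{ij}=\sigma'(\theta_j^{\mathsf T}x_i)-\mu_1-\mu z_i^{\mathsf T}u_j$. Then
$$\|\Sigma\|/\sqrt{nm}=\mathcal O(\epsilon\gamma^{-1/2}).\tag{B.6}$$
Let $\rho\in\mathcal V$ and $c\in\mathbb R$ be $\mathcal O(1)$, and let $V=\mathcal O(\gamma^{-1/2})$ be a latent family. Then
$$\gamma J_\Theta\Big(\mathsf P\rho+\frac c\gamma aW^0+V\Big)=\frac\rho T+\mu c+\gamma\mu_1z^{\mathsf T}b(V)+z^{\mathsf T}\mathcal B(U,V)z+\mathcal O(\epsilon).\tag{B.7}$$
If $J_\Theta$ is evaluated on $n$ fresh inputs, (B.7) holds without the term $\rho/T$. The $d\times m$ matrices $W^0$ and $\mathsf P\rho$ have operator norm $\mathcal O(\epsilon\sqrt{m/\gamma})$.

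*Proof.* Given the data, $(G_{ij},G_{i'j})$ is Gaussian for $i\ne i'$, with covariance $I_2+\mathcal O(d^{-1/2})$. Hence $\mathbb E_0\varphi(G_{ij})$, $\mathbb E_0\sigma''(G_{ij})-\mu$ and $\mathbb E_0[\sigma''(G_{ij})\varphi(G_{i'j})]$ are all $\mathcal O(d^{-1/2})$.

We claim that the three $n\times m$ matrices with entries
$$\varphi(G_{ij}),\qquad\sigma''(G_{ij})-\mu,\qquad\sigma''(G_{ij})\,x_i^{\mathsf T}p_j(\rho)\tag{B.8}$$
have operator norm $\mathcal O(\epsilon\sqrt{nm/\gamma})$. Apply Lemma A.3 to their columns divided by $\sqrt n$. For the first two, take $s=1$ and $s'=d^{-1/2}$.

For the third, (A.5) shows that the derivative of $p_j(\rho)$ in $w_j^0$ is $\mathcal O(\gamma^{-1/2})$. Together with (B.1), this allows $s=\gamma^{-1/2}$. The exceptional values of $w_j^0$ contribute negligibly to $\mathbb E_0$, because the derivative is polynomially bounded. By (A.1), the entries of the mean column are $\mathcal O(\sqrt{d^2+n}/n)$, which allows $s'=1/\gamma$. This proves the claim.

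Lemma A.3 also bounds $W^0$, with $(s,s')=(1,0)$, and $\mathsf P\rho$, with $(s,s')=(\gamma^{-1/2},1/\gamma)$.

Regularity, (B.1) and Taylor's formula give
$$\sigma'(\theta_j^{\mathsf T}x_i)=\sigma'(G_{ij})+\sigma''(G_{ij})\big(a_jx_i^{\mathsf T}p_j(\alpha)+z_i^{\mathsf T}u_j\big)+E_{ij},\qquad\frac{\|E\|_F}{\sqrt{nm}}=\mathcal O(\epsilon\gamma^{-1/2}).\tag{B.9}$$
Since $\max_i\|z_i\|\prec1$ and $\max_j\|u_j\|=\mathcal O(\gamma^{-1/2})$, the bounds on (B.8) imply (B.6). The contribution of $V$ to (B.7) follows from (B.6). The contribution of $c$ follows from flatness and $\frac1m\sum_j\sigma'(G_{ij})G_{ij}=\mu+\mathcal O(\epsilon)$.

It remains to insert (B.9) in $\frac\gamma m\sum_j\sigma'(\theta_j^{\mathsf T}x_i)x_i^{\mathsf T}p_j(\rho)$. The term containing $a_j$ cancels within pairs. The term containing $u_j$ is $\mathcal O(\epsilon)$ by the bound on the third matrix in (B.8). The term containing $E$ is $\mathcal O(\epsilon)$ by (B.1). The leading term is
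$$\frac\gamma n\sum_{i'}\rho_{i'}K_{ii'}\langle x_i^\perp,x_{i'}^\perp\rangle,\qquad K_{ii'}=\frac1m\sum_j\sigma'(G_{ij})\varphi(G_{i'j})=v\,\mathbf 1\{i=i'\}+\mathcal O(\epsilon\gamma^{-1/2}),$$
where the last estimate uses Hoeffding's inequality. The part $v\mathbf 1\{i=i'\}$ contributes $\rho_i/T+\mathcal O(\epsilon)$. By (A.1), the rest is $\mathcal O(\gamma\delta^{-1/2}\epsilon\gamma^{-1/2})=\mathcal O(\epsilon)$. For a fresh input the argument is the same, with no diagonal term. ∎

Let $\mathcal S$ be the space of families $R$ whose latent part is $(a_jb(R))_{j\le m}$. It is orthogonal to every latent family $V$ with $b(V)=0$.

**Lemma B.3.** On a time interval of length at most $ST$, let $\Theta(t)$ be flat, let $\chi(t)$ be a mask, and let $R(t)\in\mathcal S$. Put $D=\sqrt\gamma\|R\|_m$, $g=-\gamma J_\Theta R+\zeta$ and $e=\chi\odot g$. Suppose that $D(0)=\mathcal O(\epsilon)$ and that, whenever $D\le T^{-1/2}$,
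$$\|\zeta\|_n\le\mathcal O(\epsilon)+CT^{-1/2}D,$$
$$\gamma\langle\dot R-J_\Theta^*e,R\rangle_m\le\mathcal O_2(\epsilon)D+CD^2/T+\mathcal O(\sqrt\gamma)\|b(R)\|.$$
Then $D=\mathcal O(\epsilon)$ and $\int\|e\|_n^2\le\int\langle e,g\rangle_n=\mathcal O(\epsilon^2)$.

*Proof.* We have $\|e\|_n^2\le\langle e,g\rangle_n$ and $\gamma\langle J_\Theta^*e,R\rangle_m=-\langle e,g\rangle_n+\langle e,\zeta\rangle_n$. Since $\gamma\chi\odot J_\Theta R=\chi\odot\zeta-e$, (B.4) gives
$$\sqrt\gamma\|b(R)\|\le\mathcal O(\epsilon)(\|e\|_n+\|\zeta\|_n+D).$$
By Young's inequality, as long as $D\le T^{-1/2}$,
$$\tfrac d{dt}D^2+\langle e,g\rangle_n\le CD^2/T+\mathcal O_2(\epsilon)^2.$$
Gronwall's inequality gives the conclusion up to the first time at which $D=T^{-1/2}$. That time is therefore never reached. ∎

## Appendix C. The effective equation

### C.1 Proof of Lemma 2.1

By symmetry, take $\lambda_l=\lambda>0$ and drop the index. The right side of (3) has derivative at most $-1/T$ in $\psi$. Hence $\dot\psi>0$ and $\ddot\psi\le-\dot\psi/T$, which give the stated bounds.

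From $B\le\lambda$ we get $\psi\le\tau_dT+C$. Fix $c>0$. As long as $\psi\le(\tau-c)T$, we have $B=o(1)$, and hence $\psi=\lambda T(1-e^{-t/T})+o(T)$. Since $\psi$ increases, this proves the limit of $\psi(sT)/T$.

These functions of $s$ are concave, so their derivatives converge wherever the limit is differentiable. Finally, $B=\lambda-\psi/T-\dot\psi$. ∎

### C.2 Stability

Work in the eigenbasis of $\Lambda$. Define weights on $[0,t_1]$ as follows.

- Under (N), let $\omega_l(t)=\omega\exp(\mu\int_0^t\|A\|)$ for every $l$.
- Under (W), let $\omega_l=\omega e^{\mu|\psi_l|}$ if $\lambda_l\ne0$, and $\omega_l=\omega_1$ otherwise.

Put $\bar\omega=\max_l\omega_l$ and $\mathcal K=T\max_{l,l',t}\omega_l/\omega_{l'}$. In both cases, for some $c_1>0$,
$$\omega_l(0)=\omega,\qquad\dot\omega_l/\omega_l\ge\mu|\dot\psi_l|,\qquad\omega_l\le C,\qquad\epsilon\mathcal K\le d^{-c_1}.\tag{C.1}$$
Only the last inequality under (W) needs an argument. In that case $\epsilon=\omega$ and $\mu T\tau_d=\log(1/\omega)$. For $|\lambda_l|\ge|\lambda_{l'}|>0$, Lemma 2.1 gives
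$$\big|\log(\omega_l/\omega_{l'})\big|\le\big(1-|\lambda_{l'}/\lambda_l|+o(1)\big)\log(1/\omega),$$
which suffices.

Let $\hat Y_0$ be a $k\times(m/2)$ matrix with $\hat Y_0\hat Y_0^{\mathsf T}=\frac12\omega^2I$. Set $\hat Y^\pm=e^{\pm\mu\Psi}\hat Y_0$, so that $B=\mu\sum_\pm\pm\hat Y^\pm\hat Y^{\pm\mathsf T}$.

For a pair of matrices $Z^\pm$ with rows $Z_l^\pm$, and a $k\times k$ matrix function $M$, define
$$\|Z\|_\omega=\max_{l,\pm}\frac{\|Z_l^\pm\|}{\omega_l},\qquad h_{ll'}=\mathcal K^{-1}+\omega_l\omega_{l'},\qquad[M]=\max_{l,l'}\int\frac{|M_{ll'}|}{h_{ll'}}\,dt.$$
Let $\mathcal N(Z,M)=\sup_t\|Z\|_\omega+[M]$. Integrals and suprema run over a given initial segment of $[0,t_1]$. Since $h_{ll'}\omega_{l'}/\omega_l\le C$, we have
$$\int\|MZ\|_\omega\le C[M]\sup_t\|Z\|_\omega,\qquad[Z^\pm Z'^{\pm\mathsf T}]\le CT\sup_t\|Z\|_\omega\sup_t\|Z'\|_\omega.\tag{C.2}$$

**Lemma C.1.** Suppose that $M$ is symmetric and
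$$\dot Z^\pm=\pm\mu(AZ^\pm+M\hat Y^\pm)+Q^\pm,$$
$$M+\frac1T\int_0^tM+\mu\sum_\pm\pm\big(Z^\pm\hat Y^{\pm\mathsf T}+\hat Y^\pm Z^{\pm\mathsf T}\big)=\Gamma.$$
Then $\mathcal N(Z,M)\le CT^2\eta$, where $\eta=\|Z(0)\|_\omega+\int\|Q\|_\omega+[\Gamma]$.

*Proof.* Variation of constants gives
$$Z_l^\pm(t)=Z_{l,\rm free}^\pm(t)\pm\mu\sum_{l'}\int_0^te^{\pm\mu(\psi_l(t)-\psi_l(s))}M_{ll'}(s)\hat Y_{l'}^\pm(s)\,ds,\tag{C.3}$$
with $\|Z_{\rm free}\|_\omega\le\eta$ by (C.1). Insert (C.3) in the second equation. The rows of $\hat Y_0$ are orthogonal, so the entries of $M$ decouple.

Fix $l,l'$ and drop these indices from $M$ and $h$. We obtain
$$M+N+F=\Gamma',\qquad N=\frac1T\int_0^tM,\qquad F=\mathsf p(t)\int_0^t\mathsf qM,$$
where $\int|\Gamma'|/h\le CT\eta$ and
$$\mathsf p=2\mu^2\omega^2\cosh\big(\mu(\psi_l+\psi_{l'})\big),\qquad\mathsf q=\cosh\big(\mu(\psi_l-\psi_{l'})\big).$$
Write $\Omega=\omega_l\omega_{l'}$. By (C.1), we have $\dot{\mathsf p}/\mathsf p\le\dot\Omega/\Omega$ and $0\le\mathsf{pq}\le\mu^2(\omega_l^2+\omega_{l'}^2)$.

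The function $F$ solves $\dot F=(\dot{\mathsf p}/\mathsf p-\mathsf{pq})F+\mathsf{pq}(\Gamma'-N)$. Therefore
$$\frac{|F(t)|}{\Omega(t)}\le\int_0^t\Big\{e^{-\int_s^t\mathsf{pq}}\;\frac{\mathsf{pq}\,h}\Omega(s)\Big\}\,\frac{|\Gamma'|+|N|}h(s)\,ds.$$
The definition of $\mathcal K$ gives $\mathsf{pq}\,h/\Omega\le\mathsf{pq}+C/T$. So the kernel in braces is bounded by $C$, and its integral is at most $C$.

Let $I(t)=\int_0^t|M|/h$. Since $h$ is nondecreasing, $|N|/h\le I/T$. Hence
$$\dot I\le|\Gamma'|/h+CT\eta+CI/T,$$
and $I\le CT^2\eta$ by Gronwall's inequality. Equations (C.3) and (C.2) now bound $Z$. ∎

## Appendix D. Proofs of the theorems

### D.1 A self-improving derivative bound

We have $\frac d{dt}\mathsf{Risk}=-\gamma\|\dot\Theta\|_m^2$ and $\ell'^2\le2\ell$. On $\mathcal D$, for every paired initialization, it follows that
$$\|r\|_n\le C,\qquad\|r\|_\infty\le C\gamma,\qquad\int_0^\infty\|\dot\Theta\|_m^2\le C/\gamma.\tag{D.1}$$
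In particular, at most $Cn/\gamma^2$ samples have $|y_i-f_\Theta(x_i)|>L$.

Let $\partial$ be a directional derivative with respect to the $m/2$ independent initial weights. Normalize it so that $\Delta=\partial\Theta$ has $\|\Delta(0)\|_m=d^{-1/2}$. All bounds below hold simultaneously over the directions. With the mask $\chi=\ell''(y-f_\Theta)$,
$$\dot\Delta_j=(J_\Theta^*\partial r)_j+a_jH(r,\theta_j)\Delta_j,\qquad\partial r=-\gamma\,\chi\odot J_\Theta\Delta.$$
By (A.3) and (D.1),
$$\frac12\frac d{dt}\|\Delta\|_m^2+\frac1\gamma\|\partial r\|_n^2\le\frac1m\sum_ja_j\Delta_j^{\mathsf T}H(r,\theta_j)\Delta_j\le C\|\Delta\|_m^2.\tag{D.2}$$
Since $t_1=O(\log d)$, this supplies the polynomial gradient bounds required in Lemma A.2.

For $t'\le t_1$, consider the statement
$$\mathsf L(t',\nu):\qquad\sqrt\gamma\,\|\Delta(t)\|_m\prec d^\nu\,\bar\omega(t)\quad\text{uniformly over }t\le t'.$$

**Proposition D.1.** For sufficiently small fixed $\nu\ge0$, $\mathsf L(t',\nu)$ implies $\mathsf L(t',0)$.

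The statement $\mathsf L(0,0)$ is trivial. By (D.2), $\mathsf L(t',0)$ implies $\mathsf L(\min(t'+c\nu\log d,t_1),\nu)$. A bounded number of applications of the proposition therefore proves $\mathsf L(t_1,0)$. All the estimates below then hold on $[0,t_1]$ with $\nu=0$.

*Proof of Proposition D.1.* We work on $[0,t']$.

**Step I. Flatness.** Given the data, the pairs of neurons are exchangeable. Thus (D.1) gives $\mathbb E_0\|\theta_j(t)-\theta_j(0)\|^2\le CT/\gamma$ on $\mathcal D$. By hypothesis, the gradient of $\|\theta_j(t)-\theta_j(0)\|$ is $\mathcal O(\sqrt{d/\gamma})$. Lemma A.2 shows that $\Theta(t)$ is flat.

**Step II. The residual.** For a latent family $U$, let $\mathring U$ be obtained by subtracting the mean within each sign class. Let $U^\sharp=(u_j-a_jb(U))_{j\le m}$, which is $\mathring U$ plus the overall mean of $U$. Define
$$\mathsf A=\frac1n\sum_ir_iz_iz_i^{\mathsf T},\qquad\mathsf B=\mathcal B(\mathring U,\mathring U)=\mathcal B(U^\sharp,U^\sharp).$$
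Flatness and (D.1) give $\|\mathsf A\|\le C$, $\mathsf B=\mathcal O(1)$ and $\dot{\mathsf B}=\mathcal O_2(1)$.

Define $\alpha(t),\rho(t)\in\mathcal V$ and $c(t)\in\mathbb R$ by $\alpha(0)=0$ and
$$\dot\alpha=\rho=y_{>2}+q_{\Lambda-\mathsf B}-\alpha/T,\qquad\mu c=\bar y-\tfrac12\operatorname{Tr}\mathsf B.\tag{D.3}$$
All three are $\mathcal O(1)$. Set
$$\tilde\Theta=W^0+\mathsf P\alpha+\frac c\gamma aW^0+U^\sharp+\frac{a\beta}{\gamma\mu_1},\qquad R=\Theta-\tilde\Theta\in\mathcal S.$$
The segment from $W^0$ to $\tilde\Theta$ consists of regular points, and $f_{W^0}=0$. Integrating (B.7) along it gives, on the training sample,
$$f_{\tilde\Theta}=\alpha/T+\bar y+\beta^{\mathsf T}z+q_{\mathsf B}+\mathcal O(\epsilon)=y-\tilde\rho+\mathcal O(\epsilon).\tag{D.4}$$

We apply Lemma B.3 with $g=y-f_\Theta-\tilde\rho$ and $e=r-\tilde\rho$. Since $\|\tilde\rho\|_\infty<L$, we have $e=\chi'\odot g$ for the mask $\chi'=\int_0^1\ell''(\tilde\rho+sg)\,ds$. The bound on $\zeta$ follows from (A.4) and (D.4), and $R(0)=\mathcal O(1/\gamma)$. By (B.3),
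$$\dot R-J_\Theta^*e=\mu\,aA_\rho U-\dot U^\sharp-\frac{\dot c}\gamma aW^0+\mathcal O(1/\gamma).$$
Take the inner product with $\gamma R$. The first term gives $\mathcal O(\sqrt\gamma)\|b(R)\|$, the second gives zero, and the others give $\mathcal O_2(\epsilon)D$. Hence
$$R=\mathcal O(\epsilon\gamma^{-1/2}),\qquad r-\rho=\mathcal O_2(\epsilon),\qquad\int\langle e,g\rangle_n=\mathcal O(\epsilon^2).\tag{D.5}$$

In particular, $\Theta$ is regular, $b(U)=\mathcal O(\epsilon\gamma^{-1/2})$, and $\mathsf A=A_\rho+\mathcal O_2(\epsilon)$. From (D.3), (B.2) and (A.3) we obtain
$$\mathsf A+\frac1T\int_0^t\mathsf A+\mathsf B=\Lambda+\mathcal O_2(\epsilon),\tag{D.6}$$
$$H(r,\theta_j)=\mu\Theta_*\mathsf A\Theta_*^{\mathsf T}+H(r-\rho,\theta_j)+\mathcal O_2(\epsilon),\qquad\max_j\|H(r-\rho,\theta_j)\|\le\frac CT+\mathcal O_2(\epsilon).\tag{D.7}$$

**Step III. Concentration of the forcing.** With $\Sigma$ as in Lemma B.2, the latent coordinates satisfy exactly
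$$\dot u_j=a_j\Big(\frac{\mu_1}n\sum_ir_iz_i+\mu\mathsf Au_j\Big)+\xi_j,\qquad\xi_j=\frac{a_j}n\sum_ir_i\Sigma_{ij}z_i.$$
Let $V=\partial U$. Differentiating gives
$$a_j\partial\xi_j=\frac1n\sum_i\partial r_i\,\Sigma_{ij}z_i+\Theta_*^{\mathsf T}H(r,\theta_j)\Delta_j-\mu\mathsf Av_j.$$
Use (B.6), (D.7), and the second bound in (A.3) for the columns of $\Theta_*$. This yields
$$\sqrt\gamma\,\|\partial\xi\|_m\le\mathcal O(\epsilon)\|\partial r\|_n+\mathcal O_2(\epsilon)\sqrt\gamma\,\|\Delta\|_m.$$
By (D.2) and the hypothesis, $\int_0^t\|\partial r\|_n^2=\mathcal O(\bar\omega(t)^2)$. So the map from the initial weights to $\int_0^t\xi$ has derivative of operator norm $\mathcal O(\epsilon\bar\omega(t)\sqrt{d/\gamma})$.

Each $\int_0^t\mathring\xi_j$ has conditional mean zero, by exchangeability. Lemma A.2 therefore shows that it is $\mathcal O(\epsilon\bar\omega(t)\gamma^{-1/2})$.

Let $Y^\pm$ and $\Xi^\pm$ have the columns $\sqrt{\gamma/m}\,\mathring u_j$ and $\sqrt{\gamma/m}\int_0^t\mathring\xi_j$, for those $j$ with $a_j=\pm1$. Then $\mathsf B=\mu\sum_\pm\pm Y^\pm Y^{\pm\mathsf T}$, and we have shown that
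$$\frac d{dt}(Y^\pm-\Xi^\pm)=\pm\mu\mathsf AY^\pm,\qquad\|\Xi^\pm\|_F+\|\partial\Xi^\pm\|_F=\mathcal O(\epsilon\bar\omega).\tag{D.8}$$
The same estimates give $\partial\mathsf A=\mathcal O_2(1)$ and $\frac d{dt}\partial Y=\mathcal O_2(1)$. Consequently $\partial\mathsf B=\mathcal O(1)$ and $\frac d{dt}\partial\mathsf B=\mathcal O_2(1)$.

**Step IV. The derivative of the residual.** Differentiate (D.3) to obtain $\partial\alpha$, $\partial\rho$ and $\partial c$, all of which are $\mathcal O(1)$. Set
$$\tilde\Delta=\mathsf P\partial\alpha+\frac{\partial c}\gamma aW^0+V^\sharp,\qquad R'=\Delta-\tilde\Delta\in\mathcal S,\qquad D'=\sqrt\gamma\|R'\|_m.$$
Then $D'(0)\le\omega\le\epsilon$. By (B.7) and the bound on $b(U)$, we have $\gamma J_\Theta\tilde\Delta=-\widetilde{\partial\rho}+\mathcal O(\epsilon)$. Hence
$$e':=\partial r-\chi\odot\widetilde{\partial\rho}=\chi\odot\big(-\gamma J_\Theta R'+\mathcal O(\epsilon)\big).$$
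Since $(1-\chi)\odot\widetilde{\partial\rho}=\mathcal O(1/\gamma)$, equation (B.3) gives
$$\dot R'-J_\Theta^*e'=\mu\,aA_{\partial\rho}U-\dot V^\sharp+\mathcal O_2(1/\gamma)+\big(a_jH(r,\theta_j)\Delta_j\big)_{j\le m}.$$

Take the inner product with $\gamma R'$. The first three terms are treated as in Step II. Split the last term according to (D.7).

- The part $\mu\Theta_*\mathsf A\Theta_*^{\mathsf T}+\mathcal O_2(\epsilon)$ contributes $\mathcal O(\sqrt\gamma)\|b(R')\|+\mathcal O_2(\epsilon)D'$.
- The part $H(r-\rho,\theta_j)R_j'$ contributes at most $(C/T+\mathcal O_2(\epsilon))D'^2$.
- The part $H(r-\rho,\theta_j)\tilde\Delta_j$ contributes $\mathcal O_2(\epsilon)D'$. This follows from (A.3), because (B.1) gives $\|X\tilde\Delta_j\|_\infty=\mathcal O(\gamma^{-1/2}+\|v_j^\sharp\|)$.

Lemma B.3 now gives $\partial r=\partial\rho+\mathcal O_2(\epsilon)$. Therefore
$$\partial\mathsf A+\frac1T\int_0^t\partial\mathsf A+\partial\mathsf B=\mathcal O_2(\epsilon).\tag{D.9}$$

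**Step V. Comparison with the effective equation.** The common initial value $Y_0$ of $Y^\pm$ satisfies $Y_0Y_0^{\mathsf T}=\frac12\omega^2(I+\mathcal O(m^{-1/2}))$. Choose $\hat Y_0=\omega(2Y_0Y_0^{\mathsf T})^{-1/2}Y_0$. Put $Z=Y-\Xi-\hat Y$ and $M=\mathsf A-A$, so that $\|Z(0)\|_\omega=\mathcal O(\epsilon)$.

By (D.6) and (D.8), Lemma C.1 applies with
$$Q^\pm=\pm\mu(MZ^\pm+\mathsf A\Xi^\pm),\qquad\Gamma=-\mu\sum_\pm\pm Z^\pm Z^{\pm\mathsf T}+\mathcal O_2(\epsilon).$$
By (C.2), on every initial time segment,
$$\mathcal N(Z,M)\le\mathcal O(\epsilon\mathcal K)+CT^3\mathcal N(Z,M)^2.$$
For small $\nu$, the first term is at most $d^{-c_1/2}$. Continuity in the length of the segment gives $\mathcal N(Z,M)=\mathcal O(\epsilon\mathcal K)$.

Next put $Z'=\partial(Y-\Xi)$ and $M'=\partial\mathsf A$, so that $\|Z'(0)\|_\omega\le1$. Differentiate the equation in (D.8) and use (D.9). Lemma C.1 applies with
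$$Q^\pm=\pm\mu\big(MZ'^\pm+M'Z^\pm+\mathsf A\,\partial\Xi^\pm+\partial\mathsf A\,\Xi^\pm\big),$$
$$\Gamma=-\mu\sum_\pm\pm\big(Z'^\pm Z^{\pm\mathsf T}+Z^\pm Z'^{\pm\mathsf T}\big)+\mathcal O_2(\epsilon).$$
Thus $\mathcal N(Z',M')\le CT^2+\mathcal O(\epsilon\mathcal K)\big(1+\mathcal N(Z',M')\big)$. It follows that $\sqrt\gamma\|\mathring V\|_m\le CT^2\bar\omega$ with overwhelming probability.

**Step VI. Closing the bound.** Let $\bar v$ be the overall mean of $V$. Then
$$\frac1m\sum_ja_jv_j^{\mathsf T}\mathsf Av_j=\frac1m\sum_ja_j\mathring v_j^{\mathsf T}\mathsf A\mathring v_j+2\,b(\Delta)^{\mathsf T}\mathsf A\bar v.$$
By (B.4), $\|b(\Delta)\|\le C\|\partial r\|_n/\gamma+\mathcal O(\epsilon)\|\Delta\|_m$. Insert these two facts and (D.7) in the first inequality of (D.2). Absorbing the term in $\partial r$ on the left gives
$$\frac d{dt}\|\Delta\|_m^2\le C\|\mathring V\|_m^2+\big(C/T+\mathcal O_2(\epsilon)\big)\|\Delta\|_m^2.$$
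Hence $\sqrt\gamma\|\Delta\|_m\le CT^3\bar\omega$ with overwhelming probability. This is $\mathsf L(t',0)$. ∎

### D.2 Proof of Theorem 1

We now take $\nu=0$ and work on $[0,t_1]$. The bound on displacements is Step I. Step V gives $\mathsf B-B=\mathcal O(\epsilon\mathcal K)$. Comparing (D.3) with (3), we find that $\rho(t)-e^{-t/T}y_{>2}-q_{A(t)}\to0$ in $\mathcal V$, uniformly in $t$.

**Parts (b) and (d).** With $g$ and $e$ as in Step II, write
$$\mathsf{Risk}=\tfrac12\|\tilde\rho\|_n^2+\langle\tilde\rho,g\rangle_n+\mathsf{Br}.$$
Since $0\le\ell''\le1$, the remainder satisfies $\frac12\|e\|_n^2\le\mathsf{Br}\le\langle e,g\rangle_n$. By (B.3) and (D.5),
$$\langle\tilde\rho,g\rangle_n=-\gamma\langle J_\Theta^*\tilde\rho,R\rangle_m+\mathcal O(\epsilon)=\mathcal O(\epsilon).$$

The risk is nonincreasing, and $\dot\rho=\mathcal O_2(1)$. So $\mathsf{Br}(t)\le\mathsf{Br}(s)+\mathcal O(\sqrt\epsilon)$ for $s\in[t-\epsilon,t]$. Averaging over $s$ and using (D.5) gives $\mathsf{Br}(t)=\mathcal O(\sqrt\epsilon)$ for all $t\ge1$. This proves (b), and shows that $\|e(t)\|_n\to0$ uniformly on $[1,t_1]$. Part (d) follows from (B.2) and (A.3).

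**Part (c).** Use (D.5), Step V and the last assertion of Lemma B.2. After ordering the neurons by sign, we have in operator norm
$$\sqrt{\gamma/m}\,\big[\theta_j-\bar\theta\big]_{j\le m}=\Theta_*[\hat Y^+,\hat Y^-]+\mathcal O(\epsilon+\epsilon\mathcal K\bar\omega).\tag{D.10}$$
Moreover $\mu\sum_\pm\hat Y^\pm\hat Y^{\pm\mathsf T}=\mu\omega^2\cosh(2\mu\Psi)=|B|+O(\omega^2)$. This proves (c).

**Part (a).** First let $F_0=f_{\tilde\Theta}-\bar y-\beta^{\mathsf T}z-q_{\mathsf B}$. On $n$ fresh inputs, the derivation of (D.4) shows that its empirical norm is $\mathcal O(\epsilon)$, uniformly in $t$. Also $\|F_0\|_{L^4}=\mathcal O(\sqrt\gamma)$, because $\sigma$ is Lipschitz and $\tilde\Theta$ is flat.

Condition on the training run, and apply Chebyshev's inequality at a time that maximizes $\|F_0\|_{L^2}$. This gives
$$\sup_t\|F_0\|_{L^2}^2=\mathcal O(\epsilon^2+\gamma/\sqrt n)=\mathcal O(\epsilon).$$

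It remains to bound $F=f_\Theta-f_{\tilde\Theta}$. By flatness and (D.5), $F$ is within $\mathcal O(\epsilon)$ in $L^2$ of
$$F_1(x)=\frac\gamma m\sum_ja_j\sigma'(x^{\mathsf T}w_j^0)\,x^{\mathsf T}R_j .$$
By the Poincaré inequality, the squared distance from $F_1$ to the affine functions is at most $\mathbb E\|\nabla F_1-\mathbb E\nabla F_1\|^2$. Here
$$\nabla F_1=\frac\gamma m\sum_ja_j\sigma'(x^{\mathsf T}w_j^0)R_j+\frac\gamma m\sum_ja_j\sigma''(x^{\mathsf T}w_j^0)(x^{\mathsf T}R_j)\,w_j^0.$$
Bound the variance of the first sum by the Poincaré inequality, and the second moment of the second sum directly. Both are at most $C\gamma^2m^{-1}\|W^0\|^2\|R\|_m^2=\mathcal O(\epsilon^4)$.

The affine part of $F$ has norm $\|\mathbb E[F\bar x]\|$. Apply (A.5) along the segment from $\tilde\Theta$ to $\Theta$, and then use (D.4):
$$\mathbb E[F\bar x]=\frac1n\sum_iF(x_i)\bar x_i+\mathcal O(\sqrt\gamma\|R\|_m)=-\frac1n\sum_ig_i\bar x_i+\mathcal O(\epsilon).$$
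Write $g=e+(1-\chi')\odot g$. The first part contributes at most $C\|e\|_n$, which tends to zero. The second has norm $\mathcal O(\epsilon\sqrt\gamma)$ and is supported on at most $Cn/\gamma^2$ samples. By (A.2), the restriction of $Xp$ to these samples has $\|\cdot\|_n$ norm $O(\gamma^{-1/2})$ for every unit $p$. The same is true of the constant vector. So the second part contributes $\mathcal O(\epsilon)$, which proves (a). ∎

### D.3 Proofs of Theorems 2 and 3

We use the identity
$$\tfrac12\mathbb E(y-\bar y-\beta^{\mathsf T}z-q_B)^2=\tfrac12\mathbb Ey_{>2}^2+\tfrac14\|\Lambda-B\|_F^2.$$

**Theorem 2.** Suppose that all nonzero eigenvalues have the same modulus. Then $\int_0^t\|A\|=|\psi_1(t)|$, and $|B_1|\le|\lambda_1|$ implies (N) for a large enough constant. So Theorem 1 applies under either hypothesis. Lemma 2.1 gives the limits.

**Theorem 3.** Let $S<s_1$, which is no restriction in case (a). Then $\|\Lambda\|(1-e^{-S})<\tau$. By Lemma 2.1,
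$$\omega\exp\Big(\mu\int_0^{ST}\|A\|\Big)\le d^{-c}.$$
Thus (N) holds, and $B\to0$ and $A-e^{-t/T}\Lambda\to0$ uniformly on $[0,ST]$. Theorem 1 gives (a) and the first claim of (b).

For the second claim, take $\lambda_1>\tau$ by symmetry, and fix $\kappa\in(0,1)$. Define $t_1$ by $B_1(t_1)=\kappa(\lambda_1-\tau)$. By Lemma 2.1, $t_1/T\to s_1$, and $\dot\psi_1\ge(1-\kappa)(\lambda_1-\tau)-o(1)$ on $[0,t_1]$. Since $\dot B_1\ge2\mu\dot\psi_1B_1$, it follows that $\int_0^{t_1}B_1\le C$.

From $\psi_1\le\lambda_1T(1-e^{-t/T})$ we also get
$$\|A\|\le\lambda_1e^{-t/T}\le\dot\psi_1+B_1.$$
Hence $\int_0^{t_1}\|A\|\le\psi_1(t_1)+C$, and (N) holds.

Apply Theorem 1(a), together with $|\lambda_l-B_l|\le|\lambda_l|$. With probability tending to one,
$$\mathsf{Risk}_{\sf test}(\Theta(t_1))\le\mathsf R_{\sf aff}-\tfrac14\Big(\lambda_1^2-\big(\lambda_1-\kappa(\lambda_1-\tau)\big)^2\Big)+o(1).$$
Taking $\kappa$ close to 1 completes the proof. ∎
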